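# Gradient estimation for noisy functions when the best step size is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the estimation of the gradient of a function of $n$ variables from $N$ evaluations with independent noise of variance $\sigma^2$. The optimized error bounds for factorial designs and for random directions require a step size tuned to a bound $D$ on the third derivative. We determine, up to constant factors, what it costs not to know $D$. If $D$ is only known within a factor $8^L$ and $N\ge C(n+L^2)$, a sequential two-level scheme has mean squared error $O\big((D\sigma^2n(n+L)/N)^{2/3}\big)$. The standard deviation of its squared error obeys the same bound. For normal noise no scheme attains a smaller order over this whole range of $D$. In particular, for such budgets and $L\le n$, not knowing $D$ costs only a constant factor. If all points must be chosen in advance and $N\ge CL(n+L)$, the optimal factor is $L(n+L)$ instead of $n+L$. We also find the optimal factor at a prescribed confidence level, and we extend the results to every smoothness order $q\ge2$.

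**Key words:** adaptive estimation, Design of Experiments, gradient estimation, minimax error, step size

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be an unknown function whose gradient $\beta=\nabla f(x)$ is wanted at a given point $x$. An evaluation at a point $y$ returns

$$g(y)=f(y)+\varepsilon. \tag{1}$$

The errors of different evaluations, also at the same point, are i.i.d. with mean zero and variance at most $\sigma^2$, where $\sigma>0$. At most $N$ evaluations are allowed. For $q\ge2$, $D>0$ and $\ell=\lceil q\rceil-1$, we write $f\in\mathcal F_q(D)$ if

$$\|\nabla^\ell f(y)-\nabla^\ell f(y')\|\le D\|y-y'\|^{q-\ell}\qquad\text{for all } y,y',$$

in the Euclidean operator norm. A function whose third derivative is bounded by $D$ in every unit direction belongs to $\mathcal F_3(D)$.

For such functions Brekelmans, Driessen, Hamers and den Hertog [4, Section 3.2 and Theorem 5] bound the mean squared error of factorial designs by

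$$\frac{n^2h^4D^2}{36}+\frac{n^2\sigma^2}{Nh^2}, \tag{2}$$

where $h$ is the step size. They also bound the variance of the squared error, using the fourth moment of the noise. The best $h$ depends on $D$ and $\sigma$, which, as they point out, are rarely known. In this paper we remove the need to know them, at the smallest possible cost.

To compare bounds we put

$$R(A,D)=D^{2/q}\left(\frac{An\sigma^2}{N}\right)^{1-1/q}. \tag{3}$$

The number of evaluations needed for a given accuracy is proportional to $A$, so we call $A$ the *cost factor*. Minimizing (2) gives a cost factor of order $n^2$. Later work, discussed below, reaches order $n$ when $D$ is known.

Suppose now that $D$ is only known to lie in an interval $[\underline D,2^{qL}\underline D]$, with $L\ge1$ an integer. The best step size is then known within a factor $2^L$. We prove that the smallest cost factor that one scheme can guarantee for all these $D$ is of order

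- $n+L$ for the mean squared error, if $N\ge C(n+L^2)$;
- $n+L\log(1/\delta)$ for the squared error at confidence $1-\delta$, if $\delta\le1/25$ and $N\ge C(n+L\log(1/\delta))$;
- $L(n+L)$ for the mean squared error when all points are chosen in advance, if $N\ge CL(n+L)$.

The constants depend only on $q$. The upper bounds hold for all noise as in (1). The lower bounds are for normal noise and cover all randomized and nonlinear schemes. Given a range of step sizes, our schemes need only an upper bound on $q$. The first scheme can also do without $\sigma$, if the noise has a fourth moment and $N$ is large enough in terms of its kurtosis.

The case of known smoothness is well understood. Finite differences and random directions are compared in [2] and [11]. Random two-level directions go back to Spall [17], and random orthogonal frames are analyzed in [10]. Akhavan et al. [1] prove a dimension-free bias bound for spherical directions and control the variance by a Poincaré inequality. The best bound we know of is that of Loginov et al. [14, Proposition 1]. It gives cost factor $O(n)$, with a step size that depends on $q$, $D$ and $\sigma$. Matching lower bounds for strongly convex optimization are proved in [14] and [19].

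Data-driven step sizes for one direction at a time are developed in [13], [15] and [16]. Those analyses concern a fixed function, or assume that a higher derivative varies little near $x$. They do not give bounds that are uniform over $\mathcal F_q(D)$. In nonparametric estimation at a point, Lepskii [12] and Brown and Low [5] show that unknown smoothness multiplies the required sample size by a logarithm. Here the logarithm $L$ enters additively, because all $n$ coordinates can share one search for the step size. To our knowledge the three orders above are new.

Section 2 treats a fixed step size. Section 3 gives three schemes that select the step size from the data. Section 4 proves the lower bounds and compares the schemes, and Section 5 concludes.

## 2 Gradient estimation using a fixed step size

Fix an integer $\kappa\ge1$. In Sections 2 and 3 we assume that $f\in\mathcal F_q(D)$ with $2\le q\le2\kappa+1$, and $C$ denotes constants that depend only on $\kappa$. The two-level setting of [4] is $\kappa=1$.

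### 2.1 Factorial designs with random signs

Let $w_1,\dots,w_\kappa$ solve the Vandermonde system

$$\sum_s w_s\frac s\kappa=1,\qquad \sum_s w_s\Big(\frac s\kappa\Big)^{2t+1}=0\quad(1\le t<\kappa),$$

and put $W=\sum_s|w_s|$. For $\kappa=1$ we have $w_1=W=1$. For $p\in\{-1,1\}^n$ and $d=p/\sqrt n$, define

$$Q_h(p)=\frac{\sqrt n}{2h}\sum_{s=1}^\kappa w_s\Big[f\big(x+\tfrac{sh}{\kappa}d\big)-f\big(x-\tfrac{sh}{\kappa}d\big)\Big],\qquad e_h(p)=Q_h(p)-p^T\beta .$$

Thus $e_h(p)$ is the deterministic error in direction $p$. Replacing each function value by the average of $K$ evaluations gives an unbiased estimator $\hat Q_h(p)$ of $Q_h(p)$, at a cost of $2\kappa K$ evaluations. Put

$$b(h)=3WDh^{q-1},\qquad \nu(h)=\frac{W\sigma}{h}\sqrt{\frac nK}.$$

The variance of $\hat Q_h(p)$ is at most $\nu(h)^2/2$. The next lemma bounds the deterministic error.

**Lemma 1** *For $p$ uniform on $\{-1,1\}^n$ we have*

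$$E\,e_h(p)^2\le4W^2D^2h^{2q-2},\qquad E\,e_h(p)^4\le b(h)^4 .$$

**Proof.** Let $T(z)$ be $f(x+z)$ minus its Taylor polynomial of degree $\ell$. On the ball $\|z\|\le h$ we have $\|\nabla T\|\le Dh^{q-1}$, and $\nabla T$ is Lipschitz with constant $Dh^{q-2}$. The difference formula is exact for polynomials of degree $\ell\le2\kappa$. Hence $e_h(p)=\sqrt n\,\rho(hd)/h$, where

$$\rho(z)=\tfrac12\sum_s w_s\big[T(sz/\kappa)-T(-sz/\kappa)\big].$$

The function $\rho$ is odd and satisfies the two bounds for $T$ multiplied by $W$.

Write $e=e_h$, let $p^{(i)}$ be $p$ with coordinate $i$ reversed, and put $\delta_i=e(p)-e(p^{(i)})$. The reversal moves $hd$ over a distance $2h/\sqrt n$ inside the ball, so

$$|\delta_i|\le2|\partial_i\rho(hd)|+\frac{2WDh^{q-1}}{\sqrt n}.$$

With $G=2WDh^{q-1}$, the triangle inequality gives $\sum_i\delta_i^2\le4G^2$ for every $p$.

The Poincaré inequality on the cube [3, Chapter 3] states that

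$$VAR(\phi)\le\tfrac14E\sum_i\big(\phi(p)-\phi(p^{(i)})\big)^2 .$$

Since $e$ is odd, it has mean zero, and so $Ee^2\le G^2$. This is the first part. Taking $\phi=e^2$ and using the symmetry between $p$ and $p^{(i)}$, we get

$$VAR(e^2)\le\tfrac12E\sum_i\delta_i^2\big(e(p)^2+e(p^{(i)})^2\big)=E\Big(e^2\sum_i\delta_i^2\Big)\le4G^4 .$$

Therefore $Ee^4\le5G^4\le b(h)^4$. ■

The lemma already improves the order of (2). Take $\kappa=1$ and a factorial design with rows $\pm p_1,\dots,\pm p_m$, where $\sum_kp_kp_k^T=mI$. Multiply its columns by independent random signs, so that each row is uniform. The least squares estimator is $m^{-1}\sum_k\hat Q_h(p_k)p_k$, and the squared norm of its deterministic error is at most $m^{-1}\sum_ke_h(p_k)^2$. For $q=3$ and $N=2mK$, its mean squared error is thus at most

$$4h^4D^2+\frac{n^2\sigma^2}{Nh^2}. \tag{4}$$

This is the order that [14] obtains with random frames. The remaining problem is the choice of $h$.

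### 2.2 Least absolute deviations

A search along a few directions cannot exclude that $e_h$ is huge on a small fraction of all directions. We therefore need an estimator that depends mainly on a quantile of $|e_h|$. Put $\alpha=1/2400$, and let $a(h)$ be the smallest $a\ge0$ with $P(|e_h(p)|>a)\le\alpha$. By this definition, Lemma 1 and $7^4>2400$,

$$P\big(|e_h(p)|\ge a(h)\big)\ge\alpha,\qquad a(h)\le7b(h). \tag{5}$$

We use the error-correcting property of $\ell_1$ regression, known from [6] and [8]. Let $m\ge1600n$ be a multiple of $200$. Call $p_1,\dots,p_m\in\{-1,1\}^n$ a *robust design* if

$$\sum_{k\notin S}|p_k^Tv|-\sum_{k\in S}|p_k^Tv|\ge\frac m4\|v\|\qquad\text{for all } v\in\mathbb R^n \text{ and all } S \text{ with } |S|\le\frac m{200}. \tag{6}$$

**Lemma 2** *Independent uniform rows form a robust design with probability at least $1/2$.*

**Proof.** The function $\psi(y)=|y|-2(|y|-10)_+$ is 1-Lipschitz and $\psi(0)=0$. The left side of (6) is at least $\sum_k\psi(p_k^Tv)-20|S|$.

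For $\|v\|=1$, the variable $y=p^Tv$ has $Ey^2=1$ and $Ey^4\le3$, so $E|y|\ge1/\sqrt3$ by Hölder's inequality. As $(|y|-10)_+\le y^2/40$, we get $E\psi(y)>1/2$.

Let $\zeta_k$ be independent random signs. The symmetrization and contraction inequalities [3, Chapter 11] give

$$E\sup_{\|v\|\le1}\sum_k\big(E\psi(p^Tv)-\psi(p_k^Tv)\big)\le2E\Big\|\sum_k\zeta_kp_k\Big\|\le2\sqrt{mn}\le\frac m{20}.$$

The supremum is nonnegative, so it is at most $m/10$ with probability at least $1/2$. In that case the left side of (6) is at least $m/2-m/10-m/10$ for every unit vector $v$. ■

Draw independent uniform rows, conditioned on being a robust design. This takes no function evaluations. Let $\hat\beta(h)$ minimize

$$\sum_{k=1}^m\big|\hat Q_h(p_k)-p_k^Tv\big|$$

over $v\in\mathbb R^n$, with ties broken by smallest norm. This estimator uses $2\kappa mK$ evaluations.

**Theorem 1** *For the least absolute deviations estimator, with $t_0=a(h)+49\nu(h)$, we have*

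$$P\big(\|\hat\beta(h)-\beta\|>8t_0\big)\le2^{1-m/200},$$

$$E\|\hat\beta(h)-\beta\|^4\le C\Big(t_0^4+2^{-m/200}\big(b(h)+\nu(h)\big)^4\Big).$$

**Proof.** Put $\mu=m/200\ge8$, $r_k=\hat Q_h(p_k)-p_k^T\beta$ and $v=\hat\beta(h)-\beta$. If $S=\{k:|r_k|>t\}$ has at most $\mu$ elements, then (6) gives

$$0\ge\sum_k\big(|r_k-p_k^Tv|-|r_k|\big)\ge\sum_{k\notin S}\big(|p_k^Tv|-2t\big)-\sum_{k\in S}|p_k^Tv|\ge\frac m4\|v\|-2mt .$$

So in that case $\|v\|\le8t$.

Before conditioning on (6), the $r_k$ are i.i.d. Let $\pi(t)=P(|r_1|>t)$ under that law. Conditioning at most doubles probabilities, so

$$P(\|v\|>8t)\le2\binom m\mu\pi(t)^\mu\le2\big(600\,\pi(t)\big)^\mu .$$

For $t\ge t_0$, the definition of $a(h)$ and Chebyshev's inequality give $\pi(t)\le2\alpha=1/1200$. This proves the first part.

We also have $\pi(t)\le(b(h)+\nu(h))^2/t^2$. Using this in three of the $\mu$ factors, we obtain for $t\ge t_0$

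$$P(\|v\|>8t)\le C\,2^{-\mu}\min\Big\{1,\frac{(b(h)+\nu(h))^6}{t^6}\Big\}.$$

Integration against $4t^3\,dt$ proves the second part. ■

## 3 Gradient estimation using a data-driven step size

The candidate step sizes are $h_j=2^jh_0$, for the *levels* $j=0,\dots,L$. None of the schemes in this section uses $q$ or $D$. Their errors will be compared with

$$B(A)=\min_{0\le j\le L}\Big(D^2h_j^{2q-2}+\frac{An\sigma^2}{Nh_j^2}\Big). \tag{7}$$

For $q=3$, the value $B(n)$ is of the order of (4) at the best candidate.

We write $e_j,a_j,b_j,\nu_j,\hat\beta_j$ for the quantities of Section 2 at $h=h_j$. They satisfy

$$\nu_{j+1}=\nu_j/2,\qquad 2b_j\le b_{j+1}\le4^\kappa b_j .$$

For the analysis, let $j^*$ be the largest level with $b_j\le\nu_j$, and let $j^*=0$ if there is none. Put $\gamma=\max\{b_{j^*},\nu_{j^*}\}$.

We claim that $\gamma\le2\max\{b_j,\nu_j\}$ for every $j$. If no level has $b_j\le\nu_j$, then $\gamma=b_0\le b_j$. Otherwise $\gamma=\nu_{j^*}\le\nu_j$ for $j\le j^*$, and $b_j>\nu_{j^*+1}=\gamma/2$ for $j>j^*$. From the claim and the growth relations above,

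$$\gamma^2\le C\,B(N/K),\qquad \max_j\max\{b_j,\nu_j\}\le4^{\kappa L}\gamma,\qquad \sum_{j\ge j^*}\nu_j\le2\gamma . \tag{8}$$

### 3.1 Pilot runs

Let $i\ge1$ be an integer. A *pilot run of weight $i$* draws one uniform direction $p$ and keeps it throughout. A test at level $j<L$ computes $\hat Q_{h_j}(p)$ and $\hat Q_{h_{j+1}}(p)$ from new evaluations, with $\lceil K/i^2\rceil$ replications instead of $K$. The test accepts if

$$\big|\hat Q_{h_{j+1}}(p)-\hat Q_{h_j}(p)\big|\le64\,i\,\nu_j ,$$

and rejects otherwise. Here $\nu_j$ is still defined with $K$.

The run starts at level $0$. It repeats the test at its current level until the acceptances at that level outnumber the rejections, and then moves up one level. It ends on reaching level $L$, or after $3L$ tests in total. It uses at most $12\kappa L\lceil K/i^2\rceil$ evaluations. Replacing a fixed number of repetitions by a random walk is an idea from noisy search [9].

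The next lemma shows that a run seldom stops too early, and that it has a fixed chance of stopping before any bad level.

**Lemma 3** *For the final level $Y$ of a pilot run of weight $i$ we have:*

*(a) $P(Y<j^*-t)\le i^{-4}2^{-8t}+2^{-7L}$ for every integer $t$ with $0\le t<j^*$;*

*(b) $P(Y<l)\ge\alpha/4$ for every level $l$ with $a_l>384\,i\gamma$.*

**Proof.** Put $\Delta_j=|e_{j+1}(p)-e_j(p)|$. Given $p$, the tested difference has a mean of absolute value $\Delta_j$ and variance at most $i^2\nu_j^2$. By Chebyshev's inequality, a test rejects with probability at most $2^{-10}$ if $\Delta_j\le32i\nu_j$. It accepts with probability at most $2^{-10}$ if $\Delta_j>96i\nu_j$.

In part (a) we have $j^*\ge1$, so $b_{j^*}\le\nu_{j^*}=\gamma$. Write a level $j<j^*-t$ as $j=j^*-1-u$ with $u\ge t$. By Lemma 1,

$$(E\Delta_j^4)^{1/4}\le2b_{j+1}\le2^{1-u}\gamma=4^{-u}\nu_j .$$

So the probability that $\Delta_j>32i\nu_j$ for some $j<j^*-t$ is at most

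$$\sum_{u\ge t}\Big(\frac{4^{-u}}{32i}\Big)^4\le i^{-4}2^{-8t}.$$

Fix a direction $p$ for which this does not happen. If $Y<j^*-t$, all $3L$ tests were made below level $j^*-t$. Acceptances exceed rejections by one at each completed level, and by at most zero at the last level. Hence more than $L$ tests rejected. By successive conditioning, $L$ specified tests are all rejections below level $j^*-t$ with probability at most $2^{-10L}$. There are at most $2^{3L}$ ways to specify them. This proves (a).

In part (b), (5) gives $a_j\le7\gamma$ for $j\le j^*$, so $l>j^*$. By (5) and Lemma 1, the event

$$|e_l(p)|>384\,i\gamma,\qquad |e_{j^*}(p)|\le192\,i\gamma$$

has probability at least $\alpha-192^{-4}\ge\alpha/2$. On this event, (8) gives

$$\sum_{j=j^*}^{l-1}\Delta_j>192\,i\gamma\ge96\,i\sum_{j=j^*}^{l-1}\nu_j .$$

So some level $j<l$ has $\Delta_j>96i\nu_j$. At that level, acceptances minus rejections form a random walk that steps up with probability $\pi\le2^{-10}$. Such a walk ever reaches $+1$ with probability $\pi/(1-\pi)<1/2$. If it does not, then $Y\le j<l$. This proves (b). ■

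### 3.2 Sequential scheme for the mean squared error

A wrong level can increase the error exponentially in $L$, so a bounded number of pilot runs does not suffice for our analysis. On the other hand, $L$ runs of full precision would cost too much. We use runs of decreasing precision, since large errors are cheap to detect.

Put $M=24\kappa L/\alpha$ and $m=1600(n+\kappa L)$. Let $K$ be the largest integer with $(24\kappa L+2\kappa m)K\le N/2$. The sequential scheme (SEQ) makes independent pilot runs of weights $1,\dots,M$, with final levels $Y_1,\dots,Y_M$. It sets

$$J=\min_iY_i$$

and returns $\hat\beta^{SEQ}=\hat\beta_J$, computed from a new design and new evaluations.

**Theorem 2** *If $N\ge C(n+L^2)$, then SEQ uses at most $N$ evaluations, and we have*

$$E\big(\|\hat\beta^{SEQ}-\beta\|^2\big)\le C\,B(n+L),$$

$$VAR\big(\|\hat\beta^{SEQ}-\beta\|^2\big)\le E\big(\|\hat\beta^{SEQ}-\beta\|^4\big)\le C\,B(n+L)^2 .$$

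**Proof.** Since $\sum_{i\le M}\lceil K/i^2\rceil\le2K+M$, the number of evaluations is at most $N/2+12\kappa LM$. The condition on $N$ makes this at most $N$. It also gives $K\ge1$ and $N/K\le C(n+L)$. By (8) it now suffices to bound the fourth moment by $C\gamma^4$.

We have $2^{-m/200}\le2^{-8\kappa L}$, so Theorem 1 and (8) give

$$E\big(\|\hat\beta_J-\beta\|^4\mid J\big)\le C\big(\nu_J^4+a_J^4+\gamma^4\big). \tag{9}$$

For the first term, sum Lemma 3(a) over the runs. This gives $P(J<j^*-t)\le2\cdot2^{-8t}+M2^{-7L}$, and hence

$$E\nu_J^4\le\gamma^4+\gamma^4\sum_{t=0}^{j^*-1}2^{4(t+1)}\big(2\cdot2^{-8t}+M2^{-7L}\big)\le C\gamma^4\big(1+M2^{-3L}\big)\le C\gamma^4 .$$

For the second term, let $1\le s\le M$ be an integer. Let $l$ be the smallest level with $a_l>384s\gamma$, if there is one. The event $a_J>384s\gamma$ implies $Y_i\ge l$ for all $i\le s$, and Lemma 3(b) applies to each of these independent runs. Therefore

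$$P(a_J>384s\gamma)\le(1-\alpha/4)^s .$$

This is also true if no such level exists. Moreover $a_J\le7\cdot4^{\kappa L}\gamma$ by (5) and (8), and $(1-\alpha/4)^M\le\exp(-6\kappa L)\le2^{-8\kappa L}$. It follows that

$$Ea_J^4\le(384\gamma)^4\sum_{s\ge0}(s+1)^4(1-\alpha/4)^s+7^4\gamma^4\le C\gamma^4 .$$

Taking expectations in (9) completes the proof. ■

Unlike the variance bound in [4, Theorem 5], this one needs no fourth moment of the noise. When a fourth moment exists, it can be used to remove $\sigma$ from the input.

**Corollary 1** *Suppose the errors have variance exactly $\sigma^2$ and fourth moment $M_4$, and that $N\ge C(n+L^2+LM_4/\sigma^4)$. Then the conclusions of Theorem 2 hold for a scheme that is given only $n$, $N$, $\kappa$, $h_0$ and $L$.*

**Proof.** Take $8\kappa L$ blocks, each consisting of $s=\lfloor N/(32\kappa L)\rfloor$ pairs $g,g'$ of evaluations at $x$. The variable $(g-g')^2/2$ has mean $\sigma^2$ and variance at most $M_4$. Its average over a block lies outside $[\sigma^2/2,3\sigma^2/2]$ with probability at most $4M_4/(s\sigma^4)\le1/16$.

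Let $\hat\sigma^2$ be twice a median of the block averages. Then $\sigma^2\le\hat\sigma^2\le3\sigma^2$, except with probability at most $2^{8\kappa L}16^{-4\kappa L}=2^{-8\kappa L}$.

Now run SEQ with $\hat\sigma$ and budget $\lfloor N/2\rfloor$. Outside the exceptional event Theorem 2 applies. On that event we use (9) with the true $\sigma$, which is valid however $J$ was chosen. By (5) and (8), its right side is at most $C2^{8\kappa L}\gamma^4$. So the exceptional event contributes at most $C\gamma^4$ to the fourth moment. ■

### 3.3 Sequential scheme for a given confidence level

Let $0<\delta\le1/25$. Put $\lambda=\lceil\log(3/\delta)\rceil$, $M=128\lambda/\alpha^2$ and $m=1600(n+\lambda)$. Let $K$ be the largest integer with $(12\kappa LM+2\kappa m)K\le N$.

The confidence scheme (CONF) makes $M$ independent pilot runs, all of weight $1$. It takes for $J$ the $(\alpha M/8)$-th smallest final level, and returns $\hat\beta^{CONF}=\hat\beta_J$ from a new design and new evaluations. It uses at most $N$ evaluations.

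**Theorem 3** *If $N\ge C(n+L\log(1/\delta))$, then for CONF we have*

$$P\Big(\|\hat\beta^{CONF}-\beta\|^2>C\,B\big(n+L\log(1/\delta)\big)\Big)\le\delta .$$

**Proof.** A run can end below $j^*-3$ only if $L\ge j^*\ge4$. By Lemma 3(a) it then does so with probability at most $2^{-24}+2^{-28}\le\alpha/16$. The event $J<j^*-3$ requires at least $\alpha M/8$ such runs. By Hoeffding's inequality its probability is at most $\exp(-2M(\alpha/16)^2)\le\delta/3$.

Next let $l$ be the smallest level with $a_l>384\gamma$, if there is one. By Lemma 3(b), each run ends below $l$ with probability at least $\alpha/4$. The event $J\ge l$ requires that fewer than $\alpha M/8$ runs do so. This too has probability at most $\delta/3$.

Outside these two events, $\nu_J\le8\gamma$ and $a_J\le384\gamma$. Theorem 1 then bounds the error by $C\gamma$, except with probability $2^{1-m/200}\le\delta/3$. Finally, $K\ge1$ and $N/K\le C(n+L\log(1/\delta))$, so (8) gives the result. ■

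### 3.4 One-stage scheme

We call a scheme *one-stage* if it chooses all its points, possibly at random, before seeing any evaluation. In this setting we apply the comparison method of Lepskii [12].

Put $m=1600(n+\kappa L)$ and $K=\lfloor N/(2\kappa m(L+1))\rfloor$, and compute all of $\hat\beta_0,\dots,\hat\beta_L$. Let $J$ be the first level $j<L$ with $\|\hat\beta_{j+1}-\hat\beta_j\|>700\nu_j$, and let $J=L$ if there is none. The one-stage scheme (ONE) returns $\hat\beta^{ONE}=\hat\beta_J$.

**Theorem 4** *If $N\ge CL(n+L)$, then for ONE we have*

$$E\big(\|\hat\beta^{ONE}-\beta\|^2\big)\le C\,B\big(L(n+L)\big).$$

**Proof.** If $J\ge j^*$, the error is at most $\|\hat\beta_{j^*}-\beta\|+1400\gamma$. By Theorem 1 and (5), this has second moment at most $C\gamma^2$.

The event $J<j^*$ requires $j^*\ge1$, and then $a_j\le7\nu_j$ for all $j\le j^*$. By Theorem 1 we have $\|\hat\beta_j-\beta\|\le448\nu_j$ for all these $j$, except with probability $(L+1)2^{1-8L}$. These inequalities imply $J\ge j^*$. Hence $P(J<j^*)\le(L+1)2^{1-8L}$.

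The error is always at most $\|\hat\beta_0-\beta\|+1400\nu_0$. Since $b_0,\nu_0\le2^L\gamma$, this has fourth moment at most $C16^L\gamma^4$. By the Cauchy–Schwarz inequality, the event $J<j^*$ contributes at most $C\sqrt{L+1}\,2^{-2L}\gamma^2\le C\gamma^2$ to the mean squared error. Now apply (8) with $N/K\le CL(n+L)$. ■

## 4 Comparison of the schemes

We first translate the bounds into cost factors. The two terms in (7) are equal at

$$h(D)=\Big(\frac{An\sigma^2}{ND^2}\Big)^{1/(2q)},$$

where both have the value $R(A,D)$. If $h_0\le h(D)\le h_L$, the largest candidate not exceeding $h(D)$ shows that $B(A)\le5R(A,D)$. With $h_0=h(2^{qL}\underline D)$, this holds for every $D$ in

$$I=[\underline D,\,2^{qL}\underline D].$$

Constant factors can be absorbed into $A$. So Theorems 2, 3 and 4 give the three cost factors stated in the introduction. The next theorem shows that none of them can be improved.

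**Theorem 5** *Let the errors be $\mathcal N(0,\sigma^2)$, and let $q\ge2$ and $n,N,L\ge1$. Consider any sequential randomized scheme $\hat\beta$ with at most $N$ evaluations. It may know $\sigma$, $q$ and $I$. For a constant $c>0$ that depends only on $q$ we have:*

*(a) If $E\|\hat\beta-\beta\|^2\le R(A,D)$ for all $D\in I$ and $f\in\mathcal F_q(D)$, then $A\ge c(n+L)$.*

*(b) If $0<\delta\le1/25$ and $P(\|\hat\beta-\beta\|^2>R(A,D))\le\delta$ for all $D\in I$ and $f\in\mathcal F_q(D)$, then $A\ge c(n+L\log(1/\delta))$.*

*(c) If the scheme in (a) is one-stage, then $A\ge cL(n+L)$.*

The radial test functions and the sign argument in the proof follow [19]. Summing divergences under the zero function is a device from adaptive sensing [7]. The last step is in the spirit of [5] and [12].

**Proof.** Take a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$, and put $u(z)=z\chi(\|z\|^2)$. On the unit ball the first two derivatives of $\|z\|^2$ have norm at most $2$, and the higher ones vanish. By the chain and product rules, each derivative of $v^Tu$ is therefore bounded independently of $n$ when $\|v\|\le1$. Hence $v^Tu\in\mathcal F_q(\Gamma)$, with $\Gamma$ depending only on $q$.

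Define $C_1$ by $C_1^{1-1/q}=2500\,\Gamma^{2/q}$, and define $\theta>0$ by $\theta^2=C_1An\sigma^2/N$. For $j=0,\dots,L$ and $\|v\|\le1$, let

$$D^{(j)}=2^{qj}\underline D,\qquad \tau_j=\big(\Gamma\theta/D^{(j)}\big)^{1/q},\qquad f_{j,v}(x+z)=\theta\,v^Tu(z/\tau_j).$$

Then $f_{j,v}\in\mathcal F_q(D^{(j)})$, and its gradient at $x$ is $G_jv$, where $G_j=\theta/\tau_j=2^jG_0$. The choice of $C_1$ gives $R(A,D^{(j)})=G_j^2/2500$.

In parts (a) and (c), set $\delta=1/25$ and apply Markov's inequality. In all three parts we then have

$$P_f\big(\|\hat\beta-\nabla f(x)\|>G_j/10\big)\le\delta\qquad\text{for all } j \text{ and all } f\in\mathcal F_q(D^{(j)}). \tag{10}$$

We may assume that the scheme evaluates exactly $N$ points $x+z_1,\dots,x+z_N$. Put

$$V_{ji}=\sum_{t=1}^Nu_i(z_t/\tau_j)^2,\qquad V_j=\sum_{i=1}^nV_{ji}.$$

We have $\|u(z)\|\le\|z\|$, the function $u$ vanishes outside the unit ball, and $\tau_j=2^{-j}\tau_0$. Summing a geometric series for each $t$ gives

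$$\sum_{j=0}^LV_j\le\frac{4N}3. \tag{11}$$

Let $P_f$ be the joint law of the scheme's random choices and observations. The chain rule for the Kullback–Leibler divergence gives

$$KL(P_f\|P_{f'})=\frac1{2\sigma^2}E_f\sum_{t=1}^N\big(f(x+z_t)-f'(x+z_t)\big)^2. \tag{12}$$

For laws $P,P'$, an event $H$ and $KL=KL(P\|P')$, we use three standard inequalities (see [18, Chapter 2]):

$$P(H)+P'(H^c)\ge1-\sqrt{KL/2}, \tag{13}$$

$$P(H)+P'(H^c)\ge\tfrac12\exp(-KL), \tag{14}$$

$$KL\ge P(H)\log\big(1/P'(H)\big)-\log2. \tag{15}$$

*The cost of $n$ coordinates.* Fix $j$, and take $v=s/\sqrt n$ with $s$ uniform on $\{-1,1\}^n$. Estimate $s_i$ by the sign of the $i$-th coordinate of $\hat\beta$. Each wrong sign adds at least $G_j^2/n$ to the squared error. By (10), the expected fraction of wrong signs is at most $1/100+\delta\le1/20$.

Apply (13) to the laws belonging to $s$ and $s^{(i)}$, and average over $s$ and $i$. By Jensen's inequality the average divergence $\overline{KL}$ satisfies $1/10\ge1-(\overline{KL}/2)^{1/2}$, so $\overline{KL}\ge1$. Let $\bar V_j$ be the expectation of $V_j$, averaged over $s$. By (12), $\overline{KL}=2\theta^2\bar V_j/(n^2\sigma^2)$. Therefore

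$$A\,\bar V_j\ge\frac{nN}{2C_1}. \tag{16}$$

Since $\bar V_j\le N$, we obtain $A\ge n/(2C_1)$. This step uses only one value of $D$.

*The cost of $L$ scales.* Let $P_0$ be the law for $f=0$. Let $P_{ji}$ be the law for $f_{j,v}$ with $v$ the $i$-th unit vector, and let $H_j=\{\|\hat\beta\|\ge G_j/2\}$. By (10), $P_0(H_j)\le\delta$ and $P_{ji}(H_j^c)\le\delta$. So (12) and (14) give

$$\frac{\theta^2}{2\sigma^2}E_0V_{ji}\ge\log\frac1{4\delta}\ge\frac12\log\frac1\delta .$$

All these expectations are taken under the same law. We may therefore sum over $i$ and $j$ and use (11), which gives

$$\tfrac23C_1An\ge\tfrac12n(L+1)\log(1/\delta).$$

Together with $A\ge n/(2C_1)$, this proves (a) and (b).

*One-stage schemes.* Here $EV_{ji}$ does not depend on $f$. At least $L/2$ indices satisfy $j\ge L/2$, so by (11) one of them has $EV_j\le8N/(3L)$. Fix this $j$. Then (16) gives $A\ge3nL/(16C_1)$.

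The zero function belongs to $\mathcal F_q(\underline D)$, so Markov's inequality gives

$$P_0(H_j)\le\frac{4R(A,\underline D)}{G_j^2}=\frac{4^{-j}}{625}.$$

On the other hand, $P_{ji}(H_j)\ge24/25$. By (12) and (15),

$$\frac{\theta^2}{2\sigma^2}EV_{ji}=KL(P_{ji}\|P_0)\ge\frac{24}{25}\log(625\cdot4^j)-\log2\ge\frac L2 .$$

Summing over $i$ gives $4C_1An/(3L)\ge nL/2$, that is, $A\ge3L^2/(8C_1)$. The two bounds on $A$ prove (c). ■

Table 1 collects the results.

| Scheme | Information on $D$ | Order of the cost factor | Best possible order? |
|---|---|---|---|
| Factorial, bound (2), $q=3$ | known | $n^2$ | no |
| Replicated central differences [4], $q=3$ | known | $n^{3/2}$ | no |
| Random frames [14], or (4) for $q=3$ | known | $n$ | yes |
| ONE | $D\in I$ | $L(n+L)$ | yes, among one-stage schemes |
| SEQ | $D\in I$ | $n+L$ | yes |
| CONF | $D\in I$ | $n+L\log(1/\delta)$ | yes |

Table 1: Cost factors under the budget conditions of Theorems 2–4. The last row is for confidence $1-\delta$ and the others are for the mean squared error. Optimality refers to normal noise.

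Consider the case $q=3$ with $L\le n$ and $N\ge C(n+L^2)$. At its best step size, (2) is of order $n^2(D\sigma^2/N)^{2/3}$. The accompanying variance bound in [4] is of order at least $n^3(D\sigma^2/N)^{4/3}$. For SEQ these powers of $n$ become $n^{4/3}$ and $n^{8/3}$, although SEQ is not told $D$. In the same regime every one-stage scheme has a cost factor larger by at least order $L$.

Letting $L$ grow in Theorem 5 also shows that some prior range is necessary. No scheme has a finite cost factor for all $D>0$ at once.

## 5 Conclusions

We have determined the order of the error of gradient estimation when the smoothness constant is only known to lie in a range, under the budget conditions stated above. A sequential scheme searches for the step size along a small number of random two-level directions. It then estimates all coordinates from one robust design. The costs of these two tasks add up, so the search is free in order when the number of candidate step sizes is at most of the order of the dimension. Schemes that fix their points in advance cannot achieve this.

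The results concern orders of magnitude. The constants are large and have not been optimized, so the explicit bound (2) can be smaller in low dimensions. We count function evaluations only, and make no claim about the time needed to check (6). The schemes also rely on independent replications, so they do not cover numerical noise that repeats itself at a repeated point. We leave open whether the condition $N\ge C(n+L^2)$ in Theorem 2 can be relaxed to $N\ge C(n+L)$.
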